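# The Learning Coefficient of Wide Rectifier Networks and Circuit Size

Claude

*Autonomous unpublished manuscript*

**Abstract.** The local real log canonical threshold (local RLCT), or local learning coefficient, is widely read as the complexity of the function that a neural network has learned. We prove such an interpretation for deep nonlinear networks. For a wide residual ReLU network and any binary target on a finite input set, the learning coefficient equals the size of the smallest circuit for the target, up to a factor of two, an additive constant and two layers of depth. The key step is a lower bound valid at every local minimizer: unless it is comparable to the width, twice the local RLCT is at least the number of linearly independent neurons in the whole network. The Hessian rank, in contrast, can equal two for every target. Without skip connections, the learning coefficient of a sufficiently wide network on $n$ inputs is $1$ for ReLU, is $n/2$ for tanh and GELU, and is of the order of the circuit size for leaky ReLU. As applications, we obtain width-free generalization bounds and a characterization of the class $\mathrm{TC}^0$.

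**Keywords:** overparameterized models, singular learning theory, real log canonical threshold, circuit complexity, generalization bound

## 1 Introduction

### 1.1 Background

The number of parameters says little about the complexity of the function that an overparameterized network computes. Singular learning theory offers a replacement. The real log canonical threshold (RLCT) governs the Bayesian free energy and generalization error [2], and its local version is used as a complexity measure for trained networks [3].

Muta and Imaizumi [1] studied what this quantity means outside Bayesian inference. For analytic losses they proved
$$\operatorname{rank}\nabla^2R(w_*)\le 2\lambda(w_*)$$
at every local minimizer $w_*$, and they deduced covering and generalization bounds near a fixed global minimizer. They left open complexity bounds at general local minimizers and the treatment of ReLU networks.

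A more basic question lies behind these problems. The RLCT is defined by volumes in parameter space. Does a small RLCT force the learned *function* to be simple? Simple targets are known to have small RLCTs, because there are many ways to embed a small network in a large one. The converse requires control of every parameter that realizes the target, including the most singular ones.

### 1.2 Our study

We answer this question in terms of circuit complexity. For a binary target $y$ on $n$ input points, let $\kappa_L(y)$ be the least number of nodes in a ReLU circuit of depth $L$ whose output has the sign of $y$. Our contributions are as follows.

- *Feature rank bound (Main Theorem 1).* Consider a residual network of width $H$ with any continuous activation. Let $D(w_*)$ be the dimension of the span of its inputs and all its neurons. At every local minimizer,
$$2\lambda(w_*)\ge\min\{D(w_*),\lfloor (H-1)/2\rfloor\}.$$
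This holds for both the empirical error and the generalization error.

- *Circuit size formula (Main Theorem 2).* The learning coefficient of a residual ReLU network with $L$ blocks and width $H>2\kappa_{L-2}(y)$ satisfies
$$\tfrac12\kappa_L(y)\le\lambda_{L,H}(y)\le\kappa_{L-2}(y)+\tfrac32 .$$

- *Networks without skip connections (Main Theorem 3).* A formula of the same kind holds for sufficiently wide leaky ReLU networks. For ReLU and for the usual analytic activations, the learning coefficient at large width does not depend on the labels.

- *Applications (Section 4).* We bound the generalization gap by the local RLCT, independently of the width and of the learning algorithm. At fixed depth, the capacity at RLCT $\lambda$ can be as large as $\lambda^2\log\lambda$, and our bound matches this order.

The proofs have two main ideas. First, a feature computed inside a wide network reaches the last layer under almost every perturbation of the weights. Suppressing it by a factor $t$ is an event of probability about $t^{-H}$. The feature therefore contributes to the RLCT even when it contributes nothing to the Hessian. Second, in a leaky ReLU network each layer transmits the preceding one up to a positive multiplier. After dividing out these multipliers, we extract a small circuit from a gap in the singular values of the layers.

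### 1.3 Related Works

We discuss (i) computations of learning coefficients, (ii) their relation to description length, and (iii) generalization bounds.

(i) Learning coefficients are known for deep linear networks [4, 5]. For three-layer networks with analytic activations, see [6, 7] and the references there; the reduction to the Gram matrix of the hidden units appears in [7]. Nagayasu and Watanabe [8, 9] proved upper bounds for deep ReLU networks, with and without skip connections, in terms of the number of weights of the true network. Our upper bounds use their idea that redundant neurons can be parked at no cost. We are not aware of an earlier lower bound in terms of the computational complexity of an arbitrary target.

(ii) Clift, Murfet and Wallbridge [10] bounded the RLCT of a relaxed Turing machine from above by program length. Urdshals et al. [11] related the RLCT to code length and, empirically, to compressibility. A bias of random networks toward simple functions was proposed in [12], and Buzaglo et al. [13] showed that narrow teachers receive large prior mass. Jacot [14] relates circuit size to a weight norm of residual networks.

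(iii) Wang and Yang [15] give PAC-Bayes bounds in terms of the RLCT for Gibbs posteriors. The bounds in [1] hold in a small ball and have an additive error that does not decrease with the sample size. Our bounds are uniform over the parameter space. The version that uses the empirical RLCT concerns a pruned network, as in the compression approach of [16].

### 1.4 Notation

We write $t_+=\max\{t,0\}$ and $\sigma_\alpha(t)=\alpha t+(1-\alpha)t_+$ for $0\le\alpha<1$. Thus $\sigma_0$ is ReLU, and $\sigma_\alpha$ with $\alpha>0$ is leaky ReLU.

A list $A=(a_1,\dots,a_p)$ in a Hilbert space is identified with the operator $u\mapsto\sum_j u_ja_j$, and its members are called columns. Its singular values are $\mu_1(A)\ge\mu_2(A)\ge\cdots$, padded with zeros. For a subspace $V$, let $d(A,V)=\max_j\operatorname{dist}(a_j,V)$. Then
$$\inf_{\dim V<N}d(A,V)\le\mu_N(A)\le\sqrt p\inf_{\dim V<N}d(A,V).\tag{1}$$

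In the proofs, $c,C>0$ may depend on the distribution, the architecture, and the base parameter and its neighborhood. They never depend on the scales $\varepsilon,t$ or on the point of the neighborhood.

## 2 Preliminaries

### 2.1 Setup: Learning from Data

Let $P$ be a compactly supported distribution of $(X,Y)\in\mathbb R^m\times\mathbb R$, and let $\mathcal X$ be the support of the input distribution $P_X$. We regard continuous functions on $\mathcal X$ as elements of $L^2(P_X)$. The error of a model $f_w$ is
$$R(w)=\mathbb E_P[\ell(Y,f_w(X))].$$
Taking $P$ to be an empirical distribution gives the empirical error. The following assumption is in force throughout.

**Assumption 1.** The activation $\sigma$ and the loss $\ell$ are continuous, and $\partial_t^2\ell(y,t)$ is continuous and positive.

The squared loss satisfies this, as does the logistic loss for labels $\pm1$.

We consider two architectures of depth $L$ and width $H$. In both, $h_0=(1,x_1,\dots,x_m)$, and
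$$h_l=\bigl(\sigma(\Phi_{l-1}u_{l,j})\bigr)_{j=1}^H\quad(1\le l\le L),\qquad f_w=\Phi_Lu_{\rm out}.$$

- In the **plain network**, $\Phi_0=h_0$ and $\Phi_l=(1,h_l)$.
- In the **residual network**, $\Phi_l=(1,\xi_{l,1},\dots,\xi_{l,H})$, where $\xi_{-1,j}=0$ and $\xi_{l,j}=\xi_{l-1,j}+h_lv_{l,j}$ for $0\le l\le L$. We call $\xi_l$ the stream.

The parameter $w$ consists of all the vectors $u$ and $v$. The constant columns provide the biases.

Main Theorems 2 and 3 concern the following task.

**Assumption 2 (Binary target).** The set $\mathcal X$ consists of $n$ points, $Y=y(X)$ for a nonconstant $y:\mathcal X\to\{-1,1\}$, and $\ell$ is the squared loss.

### 2.2 Our Interest: Complexity Measures of the Learned Function

**I. Feature rank.** We define
$$D(w)=\dim\operatorname{span}(h_0,h_1,\dots,h_L),\qquad r=\dim\operatorname{span}h_0\le m+1 .$$

**II. Circuit size.**

**Definition 1.** A *circuit* of depth at most $L$ is a chain of function spaces $G_0\subset\dots\subset G_L$. Here $G_0$ consists of the affine functions, and $G_l$ is spanned by $G_{l-1}$ and finitely many *gates* $\sigma(z)$ with $z\in G_{l-1}$. An *output* is any element of $G_L$.

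Under Assumption 2, $\kappa_L(y)$ is the minimum of $r+(\text{number of gates})$ over ReLU circuits of depth at most $L$ that have an output $t$ with $yt>0$ on $\mathcal X$.

Replacing ReLU by $\sigma_\alpha$ does not change $\kappa_L$, since $\sigma_\alpha(z)$ and $z_+$ span the same space together with $z$. Also $\kappa_L(y)\le n$ for $L\ge1$. Indeed, choose a linear function $t$ with distinct values $t_1<\dots<t_n$ on $\mathcal X$, and choose $b_i$ slightly smaller than $t_i$. By triangularity,
$$(t-b_1)_+,\dots,(t-b_n)_+\ \text{ is a basis of }\mathbb R^{\mathcal X}.\tag{2}$$

**Lemma 1 (Pruning).** On $\mathcal X$, the function $f_w$ is an output of a circuit of depth at most $L$ with $D(w)-r$ gates.

*Proof.* Put $G_l=\operatorname{span}(h_0,\dots,h_l)$. In both architectures, $G_l$ contains the columns of $\Phi_l$. Go through the neurons in order, and keep those that increase the dimension of the span. ∎

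### 2.3 Local Real Log Canonical Threshold

**Definition 2.** The *local RLCT* at a local minimizer $w_*$ of $R$ is
$$\lambda(w_*)=\sup\{s\ge0:(R-R(w_*))^{-s}\text{ is integrable near }w_*\}.$$
Under Assumption 2, the *learning coefficient* is $\lambda_{L,H}(y)=\inf\{\lambda(w):f_w=y\text{ on }\mathcal X\}$.

For analytic $R$, this agrees with the definition through the zeta function in [1, 2].

Let $B$ be a closed cube centered at $w_*$ on which $R\ge R(w_*)$. Probabilities in the proofs refer to $w$ drawn uniformly from $B$. Put $\mathcal V_B(\varepsilon)=\mathbb P(R(w)-R(w_*)\le\varepsilon^2)$. The layer-cake formula gives two criteria.

- **(V1)** If $\mathcal V_B(\varepsilon)\le C\varepsilon^k$ for one such cube and all small $\varepsilon$, then $2\lambda(w_*)\ge k$.
- **(V2)** If for every such cube there is $c>0$ with $\mathcal V_B(\varepsilon)\ge c\varepsilon^k$ for all small $\varepsilon$, then $2\lambda(w_*)\le k$.

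## 3 Main Results

### 3.1 Feature Rank Bound

**Main Theorem 1 (The Feature Rank Bound).** For the residual network, every local minimizer $w_*$ of $R$ satisfies
$$2\lambda(w_*)\ge\min\{D(w_*),\lfloor (H-1)/2\rfloor\}.$$
In particular, if $2\lambda(w_*)<\lfloor (H-1)/2\rfloor$, then $f_{w_*}$ is computed exactly on $\mathcal X$ by a circuit with at most $2\lambda(w_*)-r$ gates.

Neither analyticity nor realizability is assumed, and the bound does not deteriorate with the depth.

**Proof outline.** We use two lemmas, both proved in Appendix A. The first integrates out the output weights.

**Lemma 2 (Output layer).** In either architecture, for every $N\ge1$ and conditionally on all weights other than $u_{\rm out}$,
$$\mathbb P(R(w)-R(w_*)\le\varepsilon^2)\le C\bigl(\varepsilon/\mu_N(\Phi_L)\bigr)^N .$$

The second says that a wide layer is very unlikely to hide its input.

**Lemma 3 (Leakage).** Let $N<H$, and let $u_1,\dots,u_H$ be independent and uniform on cubes of side $\delta$. Let $a_j=b_j+M_ju_j$, where the vector $b_j$ and the list $M_j$ may depend on $u_j$, but the pair $(b_j,M_j)$ takes at most $p$ values. Let $A=(a_0,a_1,\dots,a_H)$ with $a_0$ fixed. For $t\ge1$, with probability at least $1-Ct^{-(H-N)}$, there is an index $j$ such that
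$$d(M_j,V)\le t\,d(A,V)\quad\text{for every subspace }V\text{ with }\dim V<N .$$
If each $E_j$ is an event determined by $u_j$ with $\mathbb P(E_j)\le C'/t$, we may also require that $E_j$ does not occur for this index. The constant $C$ depends only on $H,N,\delta,p,C'$.

*Proof of Main Theorem 1.* Let $1\le N\le D(w_*)$ with $2N<H$. Let $F=(h_0,\dots,h_L)$ be the list of all features. By continuity, we may shrink $B$ so that $\mu_N(F)\ge c$ on $B$.

For $0\le l\le L$, let $T_l\in[1,\infty]$ be the infimum of the numbers $t\ge1$ such that
$$d(h_l,V)\le t\,d(\Phi_l,V)\quad\text{whenever }\dim V<N .$$
Condition on the weights of the earlier blocks and on the vectors $u_{l,j}$. This fixes $h_l$, $\xi_{l-1}$ and $T_0,\dots,T_{l-1}$. Lemma 3, applied to $\xi_{l,j}=\xi_{l-1,j}+h_lv_{l,j}$, gives the conditional bound $\mathbb P(T_l>t)\le Ct^{-(H-N)}$. Since $N<H-N$, the conditional expectation of $T_l^N$ is at most $C$. Successive conditioning yields
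$$\mathbb E[(T_0\cdots T_L)^N]<\infty.\tag{3}$$

The weights are bounded on $B$, and $\xi_{l-1,j}=\xi_{l,j}-h_lv_{l,j}$. Hence $d(\Phi_{l-1},V)\le CT_l\,d(\Phi_l,V)$ whenever $\dim V<N$. Iterating from $l=L$, we obtain
$$d(F,V)\le C\,T_0\cdots T_L\,d(\Phi_L,V).$$
Taking the infimum over $V$ and using (1) gives $\mu_N(\Phi_L)^{-1}\le C\,T_0\cdots T_L$. By Lemma 2 and (3), $\mathcal V_B(\varepsilon)\le C\varepsilon^N$. Thus $2\lambda(w_*)\ge N$ by (V1). The last assertion follows from Lemma 1. ∎

**Remark 1.** The proof does not use the form of $h_l$. It needs only that $h_l$ is jointly continuous in the input and the weights, and that it does not depend on $v_l$ or on later weights. The rank bound therefore also covers blocks that use attention or normalization before their final linear map.

### 3.2 Circuit Size Formula

**Main Theorem 2 (The Circuit Size Formula).** Under Assumption 2, consider the residual network with activation $\sigma_\alpha$, where $0\le\alpha<1$. If $L\ge3$ and $H>2\kappa_{L-2}(y)$, then
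$$\tfrac12\kappa_L(y)\le\lambda_{L,H}(y)\le\kappa_{L-2}(y)+\tfrac32 .$$

This result has three consequences.

(i) The learning coefficient counts *gates*. A circuit with $\kappa$ nodes can have on the order of $\kappa^2$ weights, so the upper bound is much smaller than a count of the weights of the true model.

(ii) Let $\kappa(y)=\min_L\kappa_L(y)$. For all sufficiently deep and wide networks, $\lambda_{L,H}(y)$ lies between $\kappa(y)/2$ and $\kappa(y)+3/2$.

(iii) The proof bounds volumes. By compactness, for every sufficiently large closed cube $W$ centered at the origin and all small $\varepsilon$,
$$c\,\varepsilon^{2\kappa_{L-2}(y)+3}\le\operatorname{vol}\{w\in W:\|f_w-y\|\le\varepsilon\}\le C\varepsilon^{\kappa_L(y)} .$$
This is a two-sided form of the simplicity bias studied in [12, 13], in the limit of high accuracy.

**Proof outline.** The upper bound comes from the next lemma, proved in Appendix A. Two additional gates round the output of a circuit to $\pm1$. The weights of the circuit can then move freely, and only one gate and the output have to be tuned.

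**Lemma 4 (Embedding).** Under Assumption 2, consider either architecture with activation $\sigma_\alpha$. If $L\ge3$ and $H\ge\kappa_{L-2}(y)+1$, there is $w_*$ with $f_{w_*}=y$ and $2\lambda(w_*)\le2\kappa_{L-2}(y)+3$.

*Proof of Main Theorem 2.* If $f_w=y$, then $D(w)\ge\kappa_L(y)$ by Lemma 1. Moreover, $\lfloor(H-1)/2\rfloor\ge\kappa_{L-2}(y)\ge\kappa_L(y)$. Main Theorem 1 gives the lower bound, and Lemma 4 gives the upper bound. ∎

**Remark 2 (The Hessian rank does not detect circuit size).** For ReLU, $L\ge2$ and $H\ge n$, every target has a realization with Hessian rank $2$.

Write the function $t$ of (2) into the first stream coordinate. Let the first block add $2y-t$, which is possible by (2). Let the last block replace this coordinate $\xi$ by $\xi-(\xi-1)_++(-\xi-1)_+$, and let the output read it. Give all other neurons bias $-1$, and set all other weights to zero.

No pre-activation vanishes, so $R$ is smooth near this parameter. The derivative of the output with respect to the stream entering the last block is zero. The remaining derivatives depend on $x$ only through $y(x)$, and they include $1$ and $y$. Thus the Hessian has rank $2$, and the lower bound in Main Theorem 2 cannot be obtained from the inequality of [1].

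### 3.3 Networks without Skip Connections

**Main Theorem 3 (The Trichotomy).** Under Assumption 2, consider the plain network with $L\ge3$.

1. If $\sigma$ is ReLU and $H\ge n$, then $\lambda_{L,H}(y)=1$.
2. If $\sigma$ is leaky ReLU and $H\ge H_0(n,L)$, then
$$\tfrac16\kappa_{2L}(y)\le\lambda_{L,H}(y)\le\kappa_{L-2}(y)+\tfrac32 .$$
3. Suppose that $\sigma$ is real analytic, and that $\sigma^{(k)}$ and $\sigma^{(k+1)}$ have no common real zero for any $k\ge1$. If $H\ge2^Ln^2$, then $\lambda_{L,H}(y)=n/2$. This applies to tanh, sigmoid, softplus and GELU.

The proof is in Appendix B. The threshold $H_0$ obtained there is explicit but exponential.

The three cases reflect the behavior of redundant neurons. With ReLU they can be switched off, so a complicated computation can be hidden from the last layer. With an analytic activation they create new nonlinear features under perturbation, until all of $\mathbb R^{\mathcal X}$ is filled. With leaky ReLU they can avoid creating new features, but they still transmit the existing ones.

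## 4 Application

### 4.1 Generalization Error Bounds

Consider the residual ReLU network, and let $Y\in\{-1,1\}$. In this subsection $\mathcal X$ may be infinite, and $n$ is the size of an i.i.d. sample $S$. Let $\operatorname{err}_P(g)$ and $\operatorname{err}_S(g)$ be the population and sample misclassification rates of $\operatorname{sign}g$. For any parameter $w$, let $\lambda_P(w)$ be the local RLCT at $w$ of $w'\mapsto\|f_{w'}-f_w\|^2_{L^2(P_X)}$. Put
$$v(k)=\min\{L,k\}\,k(k+m)\log(k+m).$$

**Corollary 5.** There is an absolute constant $C$ such that, with probability at least $1-\eta$, the bound
$$|\operatorname{err}_P(g)-\operatorname{err}_S(g)|\le C\sqrt{\frac{v(k)+\log(1/\eta)}{n}}$$
holds simultaneously for all integers $1\le k<\lfloor(H-1)/2\rfloor$ and all of the following functions $g$:

1. $g=f_w$, where $w$ is any parameter with $2\lambda_P(w)\le k$;
2. the circuit obtained by pruning, on the sample, any local minimizer $\hat w$ of the empirical error whose empirical local RLCT is at most $k/2$.

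In case 2, $g$ and $f_{\hat w}$ agree on the sample.

*Proof.* Apply Main Theorem 1 to the distribution of $(X,f_w(X))$ in case 1, and to the empirical distribution in case 2. In both cases, $g$ agrees on $\mathcal X$ with a circuit having at most $k$ gates and depth at most $\min\{L,k\}$.

There are at most $2^k$ ways to divide at most $k$ gates into nonempty layers. Each gives an architecture with at most $(k+1)(k+m+1)$ parameters. A ReLU architecture with $p$ parameters and $q$ layers, with skip connections allowed, has VC dimension $O(pq\log p)$ [17]. By Sauer's lemma, the union of these classes has VC dimension $O(v(k))$. Apply the VC inequality with failure probability $2^{-k}\eta$, and sum over $k$. ∎

The right-hand side does not depend on the width and is bounded uniformly in the depth. No bound of this kind holds for plain ReLU networks. By Main Theorem 3, they realize every nonconstant labeling of an arbitrarily large finite set with $\lambda_P=1$.

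### 4.2 Learning Coefficients of Boolean Functions

Let $P_X$ be uniform on $\{0,1\}^m$. Consider the residual ReLU network with any width $H>2^{m+1}$.

**Corollary 6.**

1. A sequence of nonconstant Boolean functions $y_m$ belongs to nonuniform $\mathrm{TC}^0$ if and only if $\lambda_{L,H}(y_m)=m^{O(1)}$ for some fixed $L\ge3$.
2. For every sufficiently large fixed $L$, all nonconstant Boolean functions satisfy $\lambda_{L,H}(y)\le C\sqrt{2^m/m}$. A uniformly random one satisfies $\lambda_{L,H}(y)\ge c\sqrt{2^m/(Lm)}$ with probability tending to one. Here $c,C$ are absolute constants.

*Proof.* By Main Theorem 2, it suffices to prove these statements for $\kappa_L$. On a finite set, a threshold gate can be written as $\mathbf 1[z>0]$ with $z$ nowhere zero. It then equals $(Kz+1)_+-(Kz)_+$ for large $K$. So threshold circuits are simulated at the same depth with twice as many gates.

Conversely, Maass [18] proved that polynomial-size, constant-depth networks with piecewise linear activation and arbitrary real weights compute only Boolean functions in $\mathrm{TC}^0$. This proves part 1.

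Lupanov [19] proved that every Boolean function has a constant-depth threshold circuit with $O(\sqrt{2^m/m})$ gates; see also [20]. This gives the upper bound in part 2. For $k=\lfloor c\sqrt{2^m/(Lm)}\rfloor$ and large $m$, we have $v(k)=O(c^22^m)$. If $c$ is small, Sauer's lemma shows that circuits with $k$ gates realize at most $2^{2^{m-1}}$ of the $2^{2^m}$ labelings. ∎

Part 2 shows that the capacity in Corollary 5 has the right order at fixed depth. For a suitable $k\asymp\sqrt{2^m/m}$, the networks with $2\lambda_P\le k$ realize all nonconstant labelings of $2^m\asymp v(k)$ points. In particular, a bound of order $\sqrt{\lambda/n}$ cannot hold uniformly for these networks.

## 5 Conclusion

For wide residual rectifier networks and wide plain leaky ReLU networks, the learning coefficient of a binary target is its circuit size, up to constant factors and the stated changes in depth. In the residual case, a small local RLCT at any local minimizer yields an exact small circuit, and hence a generalization bound for that circuit. For plain ReLU networks and very wide analytic networks, the learning coefficient carries no information about the labels.

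Some questions remain open. We have not determined the exact constant in Main Theorem 2, or whether polynomial width suffices in part 2 of Main Theorem 3. Our results also concern the exact RLCT, and the constants in the volume bounds depend on the width. They do not say at what temperature a sampling estimator such as that of [3] begins to reflect circuit size.

## Appendix A Proofs of the Lemmas

### A.1 Proof of Lemma 2

Fix the other weights. Let $u,u'$ be two output vectors in the cube for which $R\le R(w_*)+\varepsilon^2$. The predictions are uniformly bounded, so the loss is strongly convex on their range. At the midpoint of $u$ and $u'$, this gives
$$R(w_*)\le R\le R(w_*)+\varepsilon^2-c\|\Phi_L(u-u')\|^2 .$$
Hence $\|\Phi_L(u-u')\|\le C\varepsilon$. The admissible set therefore has width at most $C\varepsilon/\mu_N(\Phi_L)$ along each of the first $N$ right singular vectors, and it is bounded in the other directions. ∎

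### A.2 Proof of Lemma 3

We first give a version of the maximal volume principle of [21].

**Lemma 7 (Selection).** Let $A$ be a finite list in a Hilbert space, and let $N\ge1$.

(a) There is a sublist $A_J$ with at most $N$ columns such that $d(A,V)\le2N\,d(A_J,V)$ whenever $\dim V<N$.

(b) There are at most $N-1$ columns whose span $V$ satisfies $d(A,V)\le2N^2\mu_N(A)$.

*Proof.* If the span of $A$ has dimension less than $N$, choose a basis of maximal volume among the columns. By Cramer's rule, every column has coefficients in $[-1,1]$ in this basis, and both claims follow.

Otherwise choose $N$ columns $A_J=(a_1,\dots,a_N)$ of maximal volume. Let $d_i$ be the distance of $a_i$ from the span of the other chosen columns. Write any column as $a=\sum_ic_ia_i+e$, with $e$ orthogonal to all the $a_i$. Replacing $a_i$ by $a$ multiplies the squared volume by $c_i^2+\|e\|^2/d_i^2$. Thus $|c_i|\le1$ and $\|e\|\le\min_id_i$.

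If $\dim V<N$, the projections of the $a_i$ onto $V$ satisfy a linear relation whose coefficients $\beta_i$ have maximum modulus $1$. Hence
$$\min_id_i\le\Bigl\|\sum_i\beta_ia_i\Bigr\|\le N\,d(A_J,V).$$
This proves (a). It also gives $\min_id_i\le N\mu_N(A)$, by (1). For (b), remove a chosen column with minimal $d_i$, and apply (a) to the span of the others. ∎

*Proof of Lemma 3.* Fix $J\subset\{0,\dots,H\}$ with $|J|\le N$, and condition on the $u_j$ with $j\in J$. The set
$$\mathcal K=\{g:\operatorname{dist}(g,V)\le2N\,d(A_J,V)\text{ whenever }\dim V<N\}$$
is then fixed, closed, convex and symmetric. Call $j\in\{1,\dots,H\}\setminus J$ *bad* if $a_j\in\mathcal K$ and either $E_j$ occurs or some column of $M_j$ lies outside $\frac t{2N}\mathcal K$.

Fix a possible value $(b,M)$ of $(b_j,M_j)$, and suppose that the $k$-th column of $M$ lies outside $\frac t{2N}\mathcal K$. Suppose also that $b+Mu\in\mathcal K$ for two vectors $u$ that differ only in coordinate $k$, by $\Delta>0$. Then that column lies in $\frac2\Delta\mathcal K$, so $\Delta<4N/t$. Fubini's theorem and a union bound over the $p$ values show that $j$ is bad with probability at most $C/t$.

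These events are conditionally independent, and there are at least $H-N$ of them. Taking a union bound over $J$, we find that, with probability at least $1-Ct^{-(H-N)}$, every $J$ has an index that is not bad.

Take $J$ from Lemma 7(a). Then all the $a_j$ lie in $\mathcal K$. For an index that is not bad, $E_j$ does not occur, and $d(M_j,V)\le t\,d(A_J,V)\le t\,d(A,V)$ whenever $\dim V<N$. ∎

### A.3 Proof of Lemma 4

Let $\kappa=\kappa_{L-2}(y)$, and take an optimal $\sigma_\alpha$-circuit with output $t$. Choose $K$ with $K|t|>2$ on $\mathcal X$. Add two gates, at depths $L-1$ and $L$:
$$g'=\sigma_\alpha(-t),\qquad g''=\sigma_\alpha(t'),\qquad\text{where }t'=1-K\,\frac{g'+\alpha t}{1-\alpha}.\tag{4}$$
Since $t'=1-K(-t)_+$, it equals $1$ where $y=1$ and is negative where $y=-1$. Therefore
$$y=2\,\frac{g''-\alpha t'}{1-\alpha}-1.\tag{5}$$
This identity remains true when $t$ is replaced in (4) by any sufficiently close function.

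Choose $r$ columns of $h_0$, including the constant, that form a basis of its span. Call these columns and the gates *generators*. There are $\kappa+2$ generators.

Define $w_*$ by placing each gate of depth $l$ in $h_l$.

- In the residual network, write each nonconstant generator into its own stream coordinate.
- In the plain network, copy each earlier nonconstant generator $g$ into every later layer as $\sigma_\alpha(g+b)=g+b$, with $b$ large.

Unused neurons have bias $1$ and all other weights zero. The output is given by (5). This requires width $\kappa+1$.

For $w$ near $w_*$, let $\mathbf G_l(w)$ be the list of generators up to depth $l$, where each gate is replaced by the value of its neuron at $w$. Every neuron that is not a gate has positive pre-activation, and so equals its pre-activation. By induction,
$$\Phi_l(w)=\mathbf G_l(w)A_l(w),$$
where the coefficient matrix $A_l(w)$ is continuous in $w$. It has full row rank at $w_*$, and hence nearby.

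Let $u''$ be the incoming weight vector of $g''$. The matrices $A_{L-1}$ and $A_L$ have $\kappa+1$ and $\kappa+2$ rows. They depend on neither $u''$ nor $u_{\rm out}$.

Fix a cube $B$ around $w_*$. Let all weights other than $u''$ and $u_{\rm out}$ range over a sufficiently small cube, and let $-t(w)$ be the resulting pre-activation of $g'$. With $t=t(w)$, formulas (4) and (5) prescribe coefficient vectors $c'(w)$ for $t'$ and $c''(w)$ for $y$ in terms of the generators. Both are continuous in $w$. Impose the conditions
$$\|A_{L-1}(w)u''-c'(w)\|\le\varepsilon,\qquad\|A_L(w)u_{\rm out}-c''(w)\|\le\varepsilon .$$
Both left-hand sides vanish at $w_*$, and the matrices have uniformly bounded right inverses. The admissible pairs $(u'',u_{\rm out})$ in $B$ therefore have volume at least $c\,\varepsilon^{2\kappa+3}$. For each of them, $\|f_w-y\|\le C\varepsilon$, because $\sigma_\alpha$ is Lipschitz. The claim follows from (V2). ∎

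## Appendix B Proof of Main Theorem 3

We identify functions on $\mathcal X$ with vectors in $\mathbb R^n$, with the norm of $L^2(P_X)$.

### B.1 ReLU

If $f_w=y$, the range of $\Phi_L$ contains $1$ and $y$. So $\mu_2(\Phi_L)\ge c$ near $w$, and Lemma 2 gives $\lambda(w)\ge1$.

For the upper bound, use (2) to express $y$ through the first layer. Carry $y+2$ through layers $2,\dots,L-2$ with one neuron each. Place $g=(-y)_+$ in layer $L-1$ and $(1-2g)_+$ in layer $L$, and let the output be $2(1-2g)_+-1=y$. Give all other neurons bias $-1$ and zero weights.

For every nearby parameter, all of layer $L-1$ vanishes where $y=1$, and all of layer $L$ vanishes where $y=-1$. Hence $f_w$ equals $b+a\beta$ on the first set and $b$ on the second. Here $b$ is the output bias, and $\beta\approx1$ and $a\approx2$ are the bias and the outgoing weight of the active neuron in layer $L$. So $R$ is a positive combination of the squares of two local coordinates, and the local RLCT is $1$. ∎

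### B.2 Leaky ReLU

Let $\sigma=\sigma_\alpha$ with $\alpha>0$. For an integer $N\ge1$, put
$$\theta=\frac1{2N+2},\qquad K=2L+2,\qquad a=\theta K^{-NL-2},\qquad H_0(N,L)=(N+1)(1+1/a).$$

**Proposition 8.** Suppose that $f_{w_*}=y$, $2\lambda(w_*)<N+\frac12$ and $H\ge H_0(N,L)$. Then $\kappa_{2L}(y)\le r+3(N-r)$.

This implies part 2. Suppose that $f_{w_*}=y$ and $6\lambda(w_*)<\kappa_{2L}(y)$. Let $N$ be the least integer with $2\lambda(w_*)<N+\frac12$. Lemma 2 gives $2\lambda(w_*)\ge1$, so $1\le N\le n$. Since $H_0$ increases with $N$, the proposition applies and gives $\kappa_{2L}(y)\le3N-2<6\lambda(w_*)$, a contradiction. The upper bound is Lemma 4.

*Proof of Proposition 8.* Shrink $B$ so that $yf_w\ge\frac12$ on $B$. Write $z_{l,j}=\Phi_{l-1}u_{l,j}$.

**Step 1: choice of a parameter.** Each neuron has the form $\Lambda\Phi_{l-1}u_{l,j}$, where $\Lambda$ is one of the $2^n$ diagonal matrices with entries in $\{\alpha,1\}$. Since its bias is uniformly distributed, the event $\min_{\mathcal X}|z_{l,j}|<\varepsilon^a$ has conditional probability at most $C\varepsilon^a$ given the earlier layers.

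Apply Lemma 3 to each layer, with $N+1$ in place of $N$ and $t=\varepsilon^{-a}$. Note that $a(H-N-1)\ge N+1$. Outside an event of probability $C\varepsilon^{N+1}$, each layer has a neuron $j_l$ such that, with $\Lambda_l=\operatorname{diag}\sigma'(z_{l,j_l})$,
$$\min_{\mathcal X}|z_{l,j_l}|\ge\varepsilon^a,\qquad d(\Lambda_l\Phi_{l-1},V)\le\varepsilon^{-a}d(\Phi_l,V)\quad\text{whenever }\dim V\le N.\tag{6}$$

By Lemma 2, the event that $R\le\varepsilon^2$ and $\mu_{N+1}(\Phi_L)>\varepsilon^\theta$ has probability at most $C\varepsilon^{N+1/2}$. By (V1), $\mathcal V_B(\varepsilon)$ is not $O(\varepsilon^{N+1/2})$. So there are arbitrarily small $\varepsilon$ for which some $w\in B$ satisfies both (6) and $\mu_{N+1}(\Phi_L)\le\varepsilon^\theta$. Fix such a pair, with $\varepsilon$ sufficiently small.

**Step 2: a common spectral gap.** By (1) and (6), we have $\mu_{N+1}(\Phi_{l-1})\le C\varepsilon^{-a}\mu_{N+1}(\Phi_l)$. Since $La\le\theta/4$ and $K\ge4$,
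$$\mu_{N+1}(\Phi_l)\le C\varepsilon^{\theta-La}<\varepsilon^{\theta/K}\qquad(0\le l\le L).$$
Consider the intervals $[\eta_i^K,\eta_i)$, where $\eta_i=\varepsilon^{\theta K^{-i-1}}$ and $1\le i\le NL+1$. They are disjoint and lie in $[\varepsilon^{\theta/K},\varepsilon^a)$.

For small $\varepsilon$, they contain no singular value of the fixed list $\Phi_0$. Together they contain at most $NL$ singular values of $\Phi_1,\dots,\Phi_L$. So one of them, say $[\eta^K,\eta)$, contains no singular value of any $\Phi_l$.

Let $n_l\le N$ be the number of singular values of $\Phi_l$ that are at least $\eta$. Then $n_0=r$, and $\eta\le\varepsilon^a$.

**Step 3: an exact chain of subspaces.** Let $U_0$ be the range of $\Phi_0$. We construct subspaces $U_l$ such that
$$\dim U_l=n_l,\qquad d(\Phi_l,U_l)\le C\eta^{K-2l},\tag{7}$$
$$U_l=\Lambda_lU_{l-1}+\operatorname{span}\{\sigma(z):z\in Z_l\},\qquad Z_l\subset U_{l-1},\quad|Z_l|\le n_l-n_{l-1}.\tag{8}$$
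We also show that $\Lambda_l=\operatorname{diag}\sigma'(t_l)$ for some $t_l\in U_{l-1}$ with no zero entry.

Suppose that $U_{l-1}$ has been constructed. Let $\Pi$ be the orthogonal projection onto it, and put $\tau=\eta^{K-2l+2}$ and $\rho=\tau/\eta^2\le\eta^2$. Then $\|\Pi\Phi_{l-1}-\Phi_{l-1}\|\le C\tau$. By the margin in (6), $t_l=\Pi z_{l,j_l}$ has the same nonzero signs as $z_{l,j_l}$.

Let $V$ be the span of the first $n_l$ left singular vectors of $\Phi_l$. The spectral gap and (6) give
$$d(\Phi_l,V)\le\tau,\qquad d(\Lambda_l\Phi_{l-1},V)\le\tau/\eta .$$
The $n_{l-1}$-th singular value of $\Pi\Phi_{l-1}$ is at least $\eta/2$. So every unit vector of $U_{l-1}$ equals $\Pi\Phi_{l-1}u$ for some $u$ with $\|u\|\le2/\eta$. It follows that every unit vector of $U'=\Lambda_lU_{l-1}$ is within $C\rho$ of $V$.

The orthogonal projection $V'$ of $U'$ onto $V$ therefore has dimension $n_{l-1}$, and its unit vectors are within $C\rho$ of $U'$. Let $V''$ be the orthogonal complement of $V'$ in $V$. It has dimension $n_l-n_{l-1}$.

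Put $z_{l,0}=1$ and $\hat h_j=\sigma(\Pi z_{l,j})$ for $0\le j\le H$. These vectors are bounded and lie within $C\tau$ of the corresponding columns of $\Phi_l$. They are therefore within $C\rho$ of $U'+V''$.

Project them onto the orthogonal complement of $U'$. The $(n_l-n_{l-1}+1)$-th singular value of the resulting list is at most $C\rho$. Lemma 7(b) selects at most $n_l-n_{l-1}$ indices. Let $Z_l$ consist of the corresponding vectors $\Pi z_{l,j}$, and define $U_l$ by (8). Then $d(\Phi_l,U_l)\le C\rho$ and $\dim U_l\le n_l$. Since $\mu_{n_l}(\Phi_l)\ge\eta$ and $\rho\le\eta^2$, inequality (1) forces $\dim U_l=n_l$. This proves (7).

**Step 4: the circuit.** Put $\Gamma_l=\Lambda_l\cdots\Lambda_1$, $\Gamma_0=I$ and $\widetilde U_l=\Gamma_l^{-1}U_l$. Positive diagonal matrices preserve signs and commute with $\sigma$. Thus (8) becomes
$$\widetilde U_l=\widetilde U_{l-1}+\operatorname{span}\{\Lambda_l^{-1}\sigma(\tilde z):\tilde z\in\Gamma_{l-1}^{-1}Z_l\}.$$
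Each $\tilde z$ lies in $\widetilde U_{l-1}$, as does $\tilde t=\Gamma_{l-1}^{-1}t_l$. For $g=\sigma(\tilde z)$ and large $b>0$,
$$\Lambda_lg=\sigma(b\tilde t+g)-b\,\sigma(\tilde t),\qquad\Lambda_l^{-1}g=\frac{(1+\alpha)g-\Lambda_lg}{\alpha}.$$
A circuit whose outputs include $\widetilde U_{l-1}$ can therefore be extended to one whose outputs include $\widetilde U_l$. If $Z_l$ is empty, no gate is needed. Otherwise two more layers and $2|Z_l|+1\le3|Z_l|$ gates suffice.

In total, $\widetilde U_L$ consists of outputs of a circuit of depth at most $2L$ with at most $3(N-r)$ gates. By (7), the projection of $f_w$ onto $U_L$ is within $C\eta^2$ of $f_w$, so it has the sign of $y$. Multiplying it by $\Gamma_L^{-1}$ gives the required output. ∎

### B.3 Analytic activations

We use the following sublevel estimate [22]. If $k\ge1$ and $|F^{(k)}|\ge A$ on an interval, then the subset where $|F|\le\tau$ has length at most $C_k(\tau/A)^{1/k}$.

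Fix any parameter and a sufficiently small cube around it. Put $k_1=n$ and $\eta_1=1$. For $l\ge2$, put $k_l=2$ and $\eta_l=\min\{1,\mu_n(\Phi_{l-1})\}$. We claim that, conditionally on the earlier layers and provided $\eta_l>0$, every unit vector $\nu$ and every $t\ge1$ satisfy
$$\mathbb P\bigl(|\langle\nu,h_{l,j}\rangle|\le(\eta_l/t)^{k_l}\bigr)\le C/t.\tag{9}$$
Let $F(u)=\langle\nu,\sigma(\Phi_{l-1}u)\rangle$, and let $z$ be the pre-activation of the neuron at the center of the cube.

For $l=1$, the $k$-th derivative of $F$ at the center in the direction $e$ is
$$\sum_{x\in\mathcal X}P_X(x)\,\nu(x)\,\sigma^{(k)}(z(x))\,\bigl(e\cdot(1,x)\bigr)^k .$$
For $k\ge n-1$, the $k$-th powers of $n$ pairwise nonproportional linear forms are linearly independent. By the hypothesis on $\sigma$, the displayed polynomial in $e$ is nonzero for $k=n-1$ or $k=n$. Compactness of the sphere of vectors $\nu$ gives a uniform lower bound. After shrinking the cube, each $\nu$ admits such a $k$ and a unit vector $e$ with $|\partial_e^kF|\ge c$ on the whole cube. The sublevel estimate and Fubini's theorem give (9).

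For $l\ge2$, choose $x$ with $|\nu(x)|\ge c$. Choose $e$ with $\Phi_{l-1}e=\mathbf 1_{\{x\}}$ and $\|e\|\le C/\eta_l$. One of $\sigma'$ and $\sigma''$ is nonzero at $z(x)$. Hence $|\partial_e^kF|\ge c$ on the cube for $k=1$ or $k=2$, and (9) follows in the same way.

Suppose that $2n^2\mu_n(\Phi_l)\le(\eta_l/t)^{k_l}$. By Lemma 7(b), all neurons are then within $(\eta_l/t)^{k_l}$ of the span of at most $n-1$ columns. For each possible choice of columns, condition on them, take $\nu$ orthogonal to them, and apply (9) to the other neurons. The event thus has probability at most $Ct^{-(H-n+1)}$. Consequently,
$$\mathbb E[\mu_n(\Phi_l)^{-q}\mid\text{earlier layers}]\le C\eta_l^{-k_lq}\qquad\text{if }0<k_lq\le H-n .$$
In particular, all $\eta_l$ are almost surely positive, by induction.

Start with $q=n$ at layer $L$ and proceed backward. The largest value of $k_lq$ is $2^{L-1}n^2\le H-n$. Hence $\mathbb E[\mu_n(\Phi_L)^{-n}]<\infty$, and Lemma 2 gives $2\lambda\ge n$ at every local minimizer.

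The same estimate shows that $\Phi_L$ has rank $n$ for some hidden weights. Choose output weights there with $f_w=y$. The map $w\mapsto f_w\in\mathbb R^n$ is a submersion at this point, so the local RLCT equals $n/2$.

It remains to check the examples.

- For $k\ge1$, $\tanh^{(k)}$ is $1-\tanh^2$ times a polynomial of degree $k-1$ in $\tanh$. Rolle's theorem, including the zeros at $\pm\infty$, gives $k-1$ distinct real zeros, so all of them are simple. This also covers sigmoid and softplus.
- For GELU and $k\ge2$, $\sigma^{(k)}$ is the Gaussian density times a polynomial of degree $k$, which is $2-t^2$ for $k=2$. The same argument shows that its zeros are simple. Finally, $\sigma'(\pm\sqrt2)\ne0$. ∎
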